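# A short convergence proof for the smoothed pool-adjacent-violators algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothed Monotonic Regression (SMR) fits a non-decreasing vector to $n$ linearly ordered observations. It uses least squares with positive weights and a non-negative quadratic penalty on the differences of adjacent components. Burdakov and Sysoev proved that their Smoothed Pool-Adjacent-Violators (SPAV) algorithm, started from any subset $S$ of the optimal active set, finds the solution and its active set in at most $n-1-|S|$ iterations. We give a short, self-contained proof of this theorem. It rests on one observation: every constraint added by the algorithm is active at the solution, since otherwise a shift of one segment of components would contradict optimality. The proof needs no Lagrange multipliers and no matrix theory, and it treats cold and warm starts together.

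**Keywords:** Monotonic regression, regularization, pool-adjacent-violators algorithm, active-set method, finite convergence.

## 1 Introduction

Monotonic Regression (MR) recovers a non-decreasing trend from noisy observations $a_1,\dots,a_n$ by computing the nearest non-decreasing vector in a weighted Euclidean norm [2, 13]. It is usually solved by the *pool adjacent violators* (PAV) algorithm [1, 3]. The fitted response is a step function, which is undesirable when the true response is known to vary gradually.

To smooth the fit, Burdakov and Sysoev [5, 14] penalize its increments. Write $[i,j]$ for the *segment* $\{i,i+1,\dots,j\}$, and put $\Delta v_i=v_{i+1}-v_i$ for $v\in R^n$. Given weights $w_i>0$ and penalty parameters $\mu_i\ge 0$, let

$$f(x)=\sum_{i=1}^{n}w_i(x_i-a_i)^2+\sum_{i=1}^{n-1}\mu_i(\Delta x_i)^2. \tag{1}$$

The *smoothed monotonic regression* (SMR) problem is

$$\min_{x\in R^n} f(x),\qquad \text{s.t.}\quad \Delta x_i\ge 0,\ \ \forall i\in[1,n-1]. \tag{2}$$

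Since $f$ is a strictly convex quadratic function, (2) has a unique solution $x^*$. Its active set is

$$S^*=\{i\in[1,n-1]:\ \Delta x_i^*=0\}.$$

The main theorem of [5], Theorem 5 there, states that the *smoothed pool-adjacent-violators* (SPAV) algorithm finds $x^*$ and $S^*$ from any initial set $S\subseteq S^*$ in at most $n-1-|S|$ iterations. The difficulty is that the penalty couples the blocks of equal components, so merging two blocks can move all the others.

The proof in [5] follows this motion through four lemmas. They use recursions for the Lagrange multipliers, the non-negativity of the inverse of a Stieltjes matrix, and a reduction to two variables, and they show that the multipliers never decrease. The Karush-Kuhn-Tucker conditions then settle the case of an empty initial set, to which the general case is reduced. We know of no other proof for general $\mu$. For $\mu=0$, Han and Curtis [9] obtain convergence by passing to the dual problem and applying a theorem on M-matrices from [10].

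Here we compare each iterate directly with $x^*$, so the motion of the blocks need not be followed at all. A single test direction shows that every constraint added by SPAV belongs to $S^*$, and the theorem follows at once. Only the first-order necessary condition for a minimum is used.

The ingredients have precedents. Growing an index set that stays inside the optimal one is the principle behind the PAV algorithm [2, 13] and Chandrasekaran's method for linear complementarity problems [6]. For $\mu=0$, Lemma 1 below is a classical property of the MR solution. Indicator vectors of segments serve as test directions for total variation penalties in Dümbgen and Kovac [7] and in Ghoshal and Chatterjee [8]. Choosing a test vector from the sign of the difference of two solutions is the usual way to prove a comparison principle. Our contribution is to apply these devices to $x^*$ and an SPAV iterate.

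Section 2 recalls the algorithm. Section 3 proves the theorem and then records two by-products of the argument. Section 4 contains concluding remarks.

## 2 SPAV algorithm

For a set $S\subseteq[1,n-1]$, let $x(S)$ be the unique solution to the subproblem

$$\min_{x\in R^n} f(x),\qquad \text{s.t.}\quad \Delta x_i=0,\ \ \forall i\in S. \tag{3}$$

The remaining constraints that $x(S)$ fails to satisfy strictly form the set

$$V(S)=\{i\in[1,n-1]\setminus S:\ x_i(S)\ge x_{i+1}(S)\}.$$

SPAV adds all of them to $S$ simultaneously.

**Algorithm 1. SPAV** [5]

> **input** $a\in R^n$, $w\in R^n_{++}$, $\mu\in R^{n-1}_+$, $S\subseteq S^*$
> compute $x(S)$
> **while** $V(S)\ne\emptyset$ **do**
> &emsp;set $S\leftarrow S\cup V(S)$
> &emsp;compute $x(S)$
> **end while**
> **return** $x(S)$

An *iteration* is one pass through the while loop. The choice $S=\emptyset$ is always a valid input.

In [5], the algorithm is written in terms of the blocks into which the equalities in (3) divide $[1,n]$. The common values $y_j(S)$ of $x(S)$ on these blocks are computed from a tridiagonal linear system. The indices in $[1,n-1]\setminus S$ are exactly the right ends $r_j$ of all blocks but the last, so

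$$V(S)=\{r_j:\ y_j(S)\ge y_{j+1}(S)\}.$$

The two descriptions therefore have the same iterates and the same stopping rule.

## 3 Convergence of SPAV

We say that a vector $v$ *rises* at $i$ if $\Delta v_i>0$, and *falls* at $i$ if $\Delta v_i<0$. The following lemma shows that the algorithm never adds a wrong constraint.

**Lemma 1** *For every $S\subseteq[1,n-1]$, we have $V(S)\subseteq S^*$.*

*Proof.* Put $x=x(S)$ and $z=x^*-x$. Suppose that some $k\in V(S)$ is not in $S^*$. Then $\Delta x_k\le 0<\Delta x_k^*$, so $z_k<z_{k+1}$. Hence $z_{k+1}>0$ or $z_k<0$. Define $h\in R^n$ as follows.

- If $z_{k+1}>0$, set $h_i=1$ on the longest segment $[k+1,r]$ on which $z$ is positive.
- Otherwise, set $h_i=-1$ on the longest segment $[\ell,k]$ on which $z$ is negative.

Set $h_i=0$ elsewhere. In both cases, $h$ and $z$ rise at $k$. The only other place where $h$ can change is the far end of the segment, namely $r$ (if $r<n$) or $\ell-1$ (if $\ell>1$). There $h$ falls, and so does $z$, because the segment cannot be extended. Thus

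$$h_i\ne0\ \Rightarrow\ z_ih_i>0,\qquad\qquad \Delta h_i\ne0\ \Rightarrow\ \Delta z_i\,\Delta h_i>0. \tag{4}$$

Since $h\neq0$, $w>0$ and $\mu\ge0$, differentiating (1) gives

$$\nabla f(x^*)^Th-\nabla f(x)^Th=2\sum_{i=1}^{n}w_iz_ih_i+2\sum_{i=1}^{n-1}\mu_i\,\Delta z_i\,\Delta h_i>0. \tag{5}$$

On the other hand, $x^*$ never falls, so $x=x^*-z$ rises wherever $z$ falls. Such an index is not in $S$, and neither is $k$. Hence $\Delta h_i=0$ for all $i\in S$. Then $x+th$ is feasible in (3) for every real $t$, and the optimality of $x$ gives

$$\nabla f(x)^Th=0.$$

Finally, $h$ rises only at $k$, where $\Delta x_k^*>0$. Then $x^*-th$ is feasible in (2) for small $t>0$, and the optimality of $x^*$ gives

$$\nabla f(x^*)^Th\le0.$$

The last two relations contradict (5). ∎

The convergence theorem is a direct consequence.

**Theorem 2** (Burdakov and Sysoev [5, Theorem 5]) *Let $w>0$ and $\mu\ge0$. Started from any $S_0\subseteq S^*$, the SPAV algorithm stops after at most $|S^*|-|S_0|\le n-1-|S_0|$ iterations. It returns the solution $x^*$ to the SMR problem, and its final set is $S=S^*$.*

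*Proof.* Each iteration enlarges $S$, and by Lemma 1 it preserves the inclusion $S\subseteq S^*$. This gives the bound on the number of iterations.

At termination $V(S)=\emptyset$, so $x=x(S)$ satisfies

$$\Delta x_i=0\ \text{ for } i\in S,\qquad \Delta x_i>0\ \text{ for } i\in[1,n-1]\setminus S. \tag{6}$$

In particular, $x$ is feasible in (2). Since $S\subseteq S^*$, the point $x^*$ is feasible in (3), whence $f(x)\le f(x^*)$. The solution to (2) is unique, so $x=x^*$. Now (6) says that $S=S^*$. ∎

This completes the proof of the theorem. The rest of the section is not needed for it, and presents two further uses of the vector $h$.

The first concerns a warm start from a set $S$ that is not known to lie in $S^*$. It is suggested in [5], and for $\mu=0$ in [9], to release the constraints whose multipliers are negative. One round of this always suffices. Let $\lambda_i(S)$, $i\in S$, be the multipliers of (3) for the Lagrangian $f(x)-\sum_{i\in S}\lambda_i\Delta x_i$.

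**Corollary 3** *For every $S\subseteq[1,n-1]$, the set $\{k\in S:\ \lambda_k(S)\ge0\}$ is contained in $S^*$, and is therefore a valid input for SPAV.*

*Proof.* Suppose that $k\in S\setminus S^*$ and $\lambda_k(S)\ge0$, and put $x=x(S)$. Then $\Delta x_k=0<\Delta x_k^*$, so $h$ can be constructed as in Lemma 1. As before, (5) holds and $\nabla f(x^*)^Th\le0$. Now $k$ is the only index in $S$ at which $h$ changes, and $\Delta h_k=1$. Hence

$$\nabla f(x)^Th=\sum_{i\in S}\lambda_i(S)\,\Delta h_i=\lambda_k(S)\ge0,$$

which contradicts (5). ∎

The second shows that $f$ need not be quadratic, or even differentiable. For separable convex objectives without a penalty, the PAV algorithm was analyzed in [4]. The exchange inequality used below is of a kind familiar in discrete convex analysis [11].

**Proposition 4** *Lemma 1 and Theorem 2 remain true if (1) is replaced by*

$$f(x)=\sum_{i=1}^n\varphi_i(x_i)+\sum_{i=1}^{n-1}\psi_i(\Delta x_i),$$

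*where each $\varphi_i:R\to R$ is strictly convex, each $\psi_i:R\to R$ is convex, and $f(x)\to\infty$ as $\|x\|\to\infty$.*

*Proof.* Problems (2) and (3) still have unique solutions, so only the contradiction in Lemma 1 needs a new argument. Let $g$ be convex, and move two distinct numbers $p,q$ toward each other by the same amount $t$, where $0<t<|q-p|$. Then $g(p)+g(q)$ does not increase, and it decreases if $g$ is strictly convex.

Replace $(x,x^*)$ by $(x+th,\,x^*-th)$ with small $t>0$. By (4), this makes such a move on every pair $(x_i,x_i^*)$ with $h_i\ne0$ and on every pair $(\Delta x_i,\Delta x_i^*)$ with $\Delta h_i\ne0$. All other pairs are unchanged. Therefore

$$f(x+th)+f(x^*-th)<f(x)+f(x^*).$$

This is impossible, because $x+th$ is feasible in (3) and $x^*-th$ is feasible in (2). ∎

## 4 Conclusions

The convergence of SPAV follows from one fact: a constraint violated by the solution to any subproblem (3) is active at $x^*$. This explains why many constraints can be added at once, and why a nonempty initial set needs no separate treatment. The proof of Theorem 2 also applies if each iteration adds any nonempty subset of $V(S)$. The monotonicity of the multipliers along the iterations, established in [5] as a step toward the theorem, is neither used nor reproved here.

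The linear order of the observations is essential. Consider the partial order given by $x_1\le x_3$ and $x_2\le x_3$, with $a=(1,10,0)^T$, unit weights and no penalty. The unconstrained minimizer $a$ violates $x_1\le x_3$, yet this constraint is inactive at the solution $(1,5,5)^T$. Thus Lemma 1 fails for partial orders. The extension of SMR to that setting, proposed in [5], requires other methods, such as the generalized lasso formulation of Pastukhov [12].

## References

[1] M. Ayer, H.D. Brunk, G.M. Ewing, W.T. Reid, and E. Silverman. An empirical distribution function for sampling with incomplete information. *The Annals of Mathematical Statistics*, 26(4):641–647, 1955.

[2] R.E. Barlow, D.J. Bartholomew, J.M. Bremner, and H.D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, New York, 1972.

[3] M.J. Best and N. Chakravarti. Active set algorithms for isotonic regression; a unifying framework. *Mathematical Programming*, 47:425–439, 1990.

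[4] M.J. Best, N. Chakravarti, and V.A. Ubhaya. Minimizing separable convex functions subject to simple chain constraints. *SIAM Journal on Optimization*, 10(3):658–672, 2000.

[5] O. Burdakov and O. Sysoev. Regularized monotonic regression. Preprint, Optimization Online, 2016. Journal version: A dual active-set algorithm for regularized monotonic regression. *Journal of Optimization Theory and Applications*, 172(3):929–949, 2017. Our references are to the preprint.

[6] R. Chandrasekaran. A special case of the complementary pivot problem. *Opsearch*, 7:263–268, 1970.

[7] L. Dümbgen and A. Kovac. Extensions of smoothing via taut strings. *Electronic Journal of Statistics*, 3:41–75, 2009.

[8] D. Ghoshal and S. Chatterjee. An exact pointwise characterization for total variation denoising in quantile regression. arXiv:2605.01237, 2026.

[9] Z. Han and F.E. Curtis. Primal-dual active-set methods for isotonic regression and trend filtering. arXiv:1508.02452, 2015.

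[10] M. Hintermüller, K. Ito, and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. *SIAM Journal on Optimization*, 13(3):865–888, 2003.

[11] K. Murota. *Discrete Convex Analysis*. SIAM, Philadelphia, 2003.

[12] V. Pastukhov. A generalized lasso formulation of weighted and regularized (nearly-)isotonic regression on graphs. arXiv:2611.04018, 2026.

[13] T. Robertson, F.T. Wright, and R.L. Dykstra. *Order Restricted Statistical Inference*. Wiley, New York, 1988.

[14] O. Sysoev and O. Burdakov. A smoothed monotonic regression via $L_2$ regularization. *Knowledge and Information Systems*, 59:197–218, 2019.
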